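# The Exact Regret of Resampled Median-of-Means UCB With and Without Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Upper confidence bound (UCB) policies built on sign-flip resampling need no moment parameters, which makes them attractive for heavy-tailed bandits. For the resampled median-of-means policy (RMM-UCB), Tamás, Szentpéteri and Csáji bound the regret by $O(\log^2 n)$ when all rewards are symmetric. We determine how far the bound and the assumption can be improved, by proving matching lower and upper bounds for arbitrary integrable rewards. One index $\kappa$ of the best arm, evaluated at the second-best mean, decides the outcome at each of its continuity points. If $\kappa>1/2$, the regret is logarithmic, and we find its constant. If $\kappa<1/2$, the regret is $n^{1-2\kappa+o(1)}$. The first case contains every symmetric and every log-concave best arm. When the best arm has a heavy lower tail, median-of-means leaves the threshold unchanged and exactly doubles the logarithmic regret of a single mean. The single-mean policy has the smallest regret exponent of any policy that explores as little. Exact coverage, unlike logarithmic regret, does require symmetry.

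## 1 Introduction

This paper concerns *stochastic multi-armed bandits* in which the agent knows nothing about the scale or the tails of the rewards. The UCB method of Auer et al. (2002) pulls the arm with the largest upper confidence bound. Classical bounds come from concentration inequalities and contain parameters of the reward laws. *Resampling* removes these parameters, but its justification rests on symmetry. We ask what regret resampling really incurs, and how much symmetry it really needs.

### 1.1 The Bandit Model

There are $K\ge2$ arms. Arm $i$ produces i.i.d. rewards with law $\nu_i$, independently of the other arms. Our only standing assumption is the following.

**A1.** *The laws $\nu_i$ are integrable, with means $\mu_1>\mu_2\ge\dots\ge\mu_K$.*

Let $\Delta_i\doteq\mu_1-\mu_i$, and let $T_i(n)$ count the pulls of arm $i$ in $n$ rounds. The regret is $R_n\doteq\sum_i\Delta_i\,\mathbb E\,T_i(n)$.

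### 1.2 Parameter-Free Heavy-Tailed Bandits

Bubeck et al. (2013) obtained logarithmic regret from a known bound on a moment of order $1+a$. Without that knowledge, adaptation has a price (Genalti and Metelli, 2026). Khorasani and Weyer (2023) used symmetry to build the parameter-free MARS policy from random subsample means, a device going back to Hartigan (1969). Tamás et al. (2024) replaced the mean by a median of means. For symmetric arms with central moments $M_i$ of order $1+a_i$, their Theorem 3.1 gives

$$R_n=O\Big(\sum_{i\ge2}\big((M_i/\Delta_i)^{1/a_i}+\Delta_i\big)\log^2n\Big).\tag{1}$$

The closest later work is by Do and Nguyen (2026). Their trimmed-mean policy has $O(\log n)$ regret if the best arm satisfies a visibility condition, which covers symmetric laws. They also show that policies with a fixed exploration budget have polynomial regret on laws that violate such a condition. These are finite-time results, but the two conditions differ by large constant factors. They do not locate the threshold or give the exponent beyond it.

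### 1.3 Misspecified Bandits

Fan and Glynn (2024) showed that a slightly wrong model can make the regret polynomial. Their lower bounds are ratios of divergences, and ours take the same form. For $\mathrm{KL}_{\inf}$-UCB, Panda and Agrawal (2026) match the corresponding tail bound on finitely supported and discrimination-equivalent classes. Guo et al. (2026) give the exact transition for Gaussian UCB with a wrong variance.

We find the exact transition for sign-flip resampling over all integrable laws. This requires large deviations of a self-normalized median under a first moment alone. The main device is to pair the blocks above the median with those below it, which reduces a growing number of blocks to two.

## 2 Resampled Confidence Bounds Without Symmetry

In this section $X_1,X_2,\dots$ are i.i.d. with an integrable law $Q$ of mean $\mu$. For a candidate mean $\theta$ we write $Y_j\doteq\theta-X_j$.

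### 2.1 The Resampling Test

We recall the construction of Tamás et al. (2024), with signs reversed. Split $\{1,\dots,s\}$ into its $k$ residue classes modulo $k$, called *blocks*. Each has size $b\doteq\lfloor s/k\rfloor$ or $b+1$. Let $h\doteq\lceil k/2\rceil$, and let $S(y)$ be the $h$-th largest block mean of $y\in\mathbb R^s$.

Draw $m-1$ independent uniform sign vectors $\alpha_1,\dots,\alpha_{m-1}$. The test rejects $\theta$ if $S(Y)$ is the largest of $S(Y),S(\alpha_1Y),\dots,S(\alpha_{m-1}Y)$. Products are coordinatewise, and ties are broken by a uniformly random order. Since $S(Y)-S(\alpha Y)$ is nondecreasing in $\theta$, the accepted values form a half-line. Its supremum $U\in[-\infty,\infty]$ is the upper confidence bound.

Define the *p-value*

$$q=q_{s,k}(\theta)\doteq\mathbb P\big(S(\alpha Y)\ge S(Y)\mid Y\big)\ge2^{-s},$$

and define $q^\circ$ in the same way with a strict inequality. Conditionally on the sample,

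$$\mathbb P(U>\theta)\le mq,\qquad \mathbb P(U\ge\theta)\ge\tfrac18\min\{1,mq\},\qquad \mathbb P(U<\theta)\le\min\Big\{(1-q^\circ)^{m-1},\frac{2^s}m\Big\}.\tag{2}$$

The second bound holds because $\theta$ is accepted with probability at least $\frac12(1-(1-q)^{m-1})$. For the bound $2^s/m$, note that rejection requires winning the tie against a $\mathrm{Bin}(m-1,2^{-s})$ number of all-plus sign vectors.

At round $t>s$ we use $m_t\doteq\lceil1+t^{\beta-1}\log^2t\rceil$, with $\beta\ge2$ fixed, and one of two block rules:

$$\chi=1:\quad k=1,\qquad\qquad\chi=2:\quad k=\lfloor17\log t\wedge\sqrt s\rfloor .$$

Let $U(s,t)$ be the resulting bound, with independent randomization for each pair $(s,t)$. Call $k$ *admissible* for $s$ if it is used for some $t>s$. For $\chi=2$ and large $s$, every admissible $k$ lies in $[\log s,\sqrt s]$.

### 2.2 Exactness Requires Symmetry

Theorem 2.2 of Tamás et al. (2024) states that the rank of $S(Y)$ is uniform, for all $s$, $k$ and $m$, if $Q$ is symmetric about $\theta$. That theorem extends to no other law.

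**Theorem 2.1.** *Let $k=1$ and fix $m\ge3$. If the rank of $S(Y)$ among the $m$ statistics is uniform for every sample size, then $Q$ is symmetric about $\theta$.*

Dutz and Zhang (2025) show that certain null classes admit no exact randomization test. Theorem 2.1 instead concerns one test, and excludes every asymmetric law individually. All proofs are given in the supplementary material.

### 2.3 An Index of Asymmetry

Let $\ell(u)\doteq\log(1+\tanh u)=u-\log\cosh u$. This function is concave, increasing and at most $\log 2$. For integrable laws $\nu,\nu'$ of $X$, and $Y=\theta-X$, put

$$J(\nu,\nu';\theta)\doteq\sup_{\lambda\ge0}\big\{\lambda\,\mathbb E_\nu Y-\mathbb E_{\nu'}\log\cosh(\lambda Y)\big\},\qquad I(\nu,\theta)\doteq J(\nu,\nu;\theta)=\sup_{\lambda\ge0}\mathbb E_\nu\,\ell(\lambda Y).$$

Then $I(\nu,\theta)\in(0,\log2]$ if $\nu$ has mean below $\theta$, and $I(\nu,\theta)=0$ otherwise. Up to the conventional factor 2, $I$ is the Bahadur slope of Fisher's sign-flip test (cf. Jing, 1994). The factor $1+\tanh(\lambda Y)$ is a known e-value for symmetry (Vovk and Wang, 2022).

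With $D$ the Kullback–Leibler divergence, define

$$\kappa_1(Q,\theta)\doteq\inf_\nu\frac{D(\nu\|Q)}{I(\nu,\theta)},\qquad\kappa_2(Q,\theta)\doteq\inf_{\nu,\nu'}\frac{D(\nu\|Q)+D(\nu'\|Q)}{\min\{I(\nu,\theta),J(\nu,\nu';\theta)\}}.$$

Here $\nu$ and $\nu'$ are integrable, and $\nu$ has mean below $\theta$. A small index means that $Q$ easily produces samples which the test takes as strong evidence against $\theta$.

**Lemma 2.2.** *Both indices are nonincreasing in $\theta$, and*

$$\kappa_1(Q,\theta)=\sup\big\{\rho\ge0:\ \mathbb E_Q(1+\tanh\lambda Y)^\rho\le1\text{ for all }\lambda>0\big\}.\tag{3}$$

*Moreover, $\kappa_1\le\kappa_2\le2\kappa_1$. If $Q$ has a heavy lower tail, meaning $\mathbb E e^{-\varepsilon X}=\infty$ for every $\varepsilon>0$, then $\kappa_2=\kappa_1$.*

### 2.4 Large Deviations of the Test

**Theorem 2.3.** *The following hold for $\chi\in\{1,2\}$ and all $r,\varepsilon>0$.*

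*(a) If $\theta>\mu$, then almost surely $-s^{-1}\log q_{s,k}(\theta)\to I(Q,\theta)/\chi$, uniformly over admissible $k$. For $\chi=2$, the probability that the error exceeds $\varepsilon$ for some admissible $k$ is $O(s^{-r})$.*

*(b) If $\theta<\mu$, then $\mathbb P(U(s,t)<\theta\text{ for some }t>s)=O(s^{-r})$. Almost surely, only finitely many pairs $(s,t)$ have $U(s,t)<\theta$.*

*(c) If $\theta<\mu$ is not an atom of $Q$ and $0<\rho<\kappa_\chi(Q,\theta)$, then $\mathbb E\,q_{s,k}(\theta)^{-\rho}$ is bounded over all $s$ and admissible $k$.*

## 3 The Regret of Resampled UCB Algorithms

> **Algorithm 1.** Resampled UCB with block rule $\chi$ and exponent $\beta$
>
> 1. Take one reward from every arm.
> 2. At round $t>K$, compute the index $U_i(T_i(t-1),t)$ of each arm $i$ from its rewards, using fresh signs and a fresh tie-breaking order.
> 3. Pull any arm with the largest index.

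RMM-UCB is the case $\chi=\beta=2$. The case $\chi=1$, which we call the *single-mean policy*, is an anytime version of MARS. To identify constants we exclude one coincidence.

**A2.** *No suboptimal arm has an atom at $\mu_1$.*

The typical behaviour of these policies does not depend on symmetry.

**Theorem 3.1.** *Assume A1 and A2. For every $i\ge2$,*

$$\frac{T_i(n)}{\log n}\longrightarrow\frac{\chi\beta}{I(\nu_i,\mu_1)}\qquad\text{in probability}.$$

*The upper bound in this limit holds without A2.*

The expected regret has a sharp transition. Put $\kappa\doteq\kappa_\chi(\nu_1,\mu_2)$ and $\kappa^+\doteq\lim_{\theta\downarrow\mu_2}\kappa_\chi(\nu_1,\theta)$. By monotonicity, $\kappa^+=\kappa$ unless $\mu_2$ lies in a countable set determined by $\nu_1$.

**Theorem 3.2.** *Assume A1. Then*

$$n^{1-\beta\kappa-o(1)}\le R_n\le n^{\max\{1-\beta\kappa^+,\,0\}+o(1)}.\tag{4}$$

*If $\beta\kappa^+>1$, then $R_n=O(\log n)$, and under A2*

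$$\lim_{n\to\infty}\frac{R_n}{\log n}=\chi\beta\sum_{i\ge2}\frac{\Delta_i}{I(\nu_i,\mu_1)}.\tag{5}$$

The threshold has a simple explanation. About $n^\beta$ resamples are drawn by round $n$, so an arm is abandoned once its p-value falls below $n^{-\beta}$. For the best arm this happens with probability about $n^{-\beta\kappa}$.

If the best arm has a heavy lower tail, then $\kappa_2=\kappa_1$ by Lemma 2.2. RMM-UCB then has the same threshold and exponent as the single-mean policy with $\beta=2$, and exactly twice its logarithmic regret.

The next bound applies to all policies. Its proof is the change of measure used by Fan and Glynn (2024).

**Theorem 3.3.** *Fix $\theta\in\mathbb R$ and $\gamma>0$. Suppose that, on every two-armed instance $(\nu,\delta_\theta)$ with $\nu$ integrable of mean below $\theta$, a policy satisfies*

$$\mathbb P\big(T_1(n)\le(\gamma+\varepsilon)\log n/I(\nu,\theta)\big)\to1\qquad\text{for every }\varepsilon>0 .$$

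*Then on every instance $(Q,\delta_\theta)$ with $Q$ integrable of mean above $\theta$, its regret is at least $n^{1-\gamma\kappa_1(Q,\theta)-o(1)}$.*

For $\gamma\ge2$, the single-mean policy with $\beta=\gamma$ meets the hypothesis by Theorem 3.1. By Theorem 3.2, it has the smallest possible regret exponent simultaneously for all $Q$ with $\kappa^+=\kappa$. Thus, for this exploration budget, the frontier between logarithmic and polynomial regret is exactly $\gamma\kappa_1=1$.

## 4 Examples

We now specialize to RMM-UCB with its original tuning.

**Corollary 4.1.** *Assume A1. Let $\nu_1$ be symmetric, or have a log-concave density, or be a mixture of such laws with a common mean. Then $\kappa^+>1/2$. Hence RMM-UCB has $R_n=O(\log n)$, and under A2*

$$R_n\sim4\log n\sum_{i\ge2}\frac{\Delta_i}{I(\nu_i,\mu_1)}.$$

This covers exponential rewards and heavy-tailed scale mixtures of centred exponentials. The other arms need only be integrable.

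*Dependence on the gap.* For $a\in(0,1]$ we have $\log\cosh u\le|u|^{1+a}$. Optimizing over $\lambda$ gives

$$1/I(\nu_i,\mu_1)\le C_{a_i}\big(1+(M_i/\Delta_i^{1+a_i})^{1/a_i}\big).$$

So, asymptotically, one logarithm can be removed from (1).

The remaining order is sharp, even for symmetric arms. Let $\eta\doteq(\Delta^{1+a}/M)^{1/a}<1$, where $\Delta=\Delta_2$. Let arm 2 pay $\mu_2\pm\Delta/\eta$ with probability $\eta/2$ each, and $\mu_2$ otherwise. Its central moment of order $1+a$ is $M$. By convexity,

$$\mathbb E\log\cosh(\lambda(\mu_1-X))\ge\eta\log\cosh(\lambda\Delta/\eta)\ge\lambda\Delta-\eta\log2 .$$

Hence $I(\nu_2,\mu_1)\le\eta\log2$. For two arms, Theorem 3.1 now gives

$$\liminf_{n\to\infty}\frac{R_n}{\log n}\ge\frac4{\log2}\Big(\frac M\Delta\Big)^{1/a}.$$

This limitation belongs to the policy. Tuned methods achieve a $1/\Delta$ dependence under symmetric noise (Dorn et al., 2024).

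*Strongly skewed rewards.* Conditioning $\nu_1$ on $\{X<\mu_2\}$ gives a law with $I=\log2$. Therefore $\kappa_1\le-\log_2\nu_1(X<\mu_2)$, and

$$R_n\ge n^{1+4\log_2\nu_1(X<\mu_2)-o(1)}.$$

For Bernoulli arms with small positive means, the exponent approaches 1. The main experiment of Tamás et al. (2024) uses symmetrized Pareto noise of shape $1.15$. Without the symmetrization, at their gap $0.1$, we have $\nu_1(X<\mu_2)>0.902$, so $R_n\ge n^{0.4}$ for all large $n$.

## 5 Conclusion

The regret bound for RMM-UCB can be improved by exactly one logarithm. Its symmetry assumption can be relaxed to $\kappa^+>1/2$, and the regret is polynomial once $\kappa<1/2$. Log-concave laws lie on the good side of this threshold, although exact coverage characterizes symmetry.

Our results are asymptotic, so they do not rank the policies at short horizons. At a continuity point on the threshold we show only that $R_n=n^{o(1)}$.

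# Supplementary Material

Constants $c,C>0$ may depend on the laws and on fixed parameters, and may change between uses.

## A Proof of Theorem 2.1

The resamples are exchangeable, so a uniform rank among $m$ statistics implies a uniform rank among the first three. This remains true if the sample size is Poisson with mean 4. We compare sums instead of means, with empty sums equal to zero.

Let $A,B,C$ be the sums of those $Y_j$ whose first two signs are $(-,+)$, $(+,-)$ and $(-,-)$, respectively. They are i.i.d. compound Poisson variables. The original sum exceeds the two resampled sums by $2(A+C)$ and $2(B+C)$.

Break ties with i.i.d. standard normal variables $u_0,u_1,u_2$. Put $\mathbf A=(A,-u_1)$, $\mathbf B=(B,-u_2)$ and $\mathbf C=(C,u_0)$. These are i.i.d. and atomless in $\mathbb R^2$. We order $\mathbb R^2$ lexicographically, and take signs and absolute values in this order. The original has the middle rank exactly when $\mathbf A+\mathbf C$ and $\mathbf B+\mathbf C$ have opposite signs.

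By exchangeability, this event has $2/3$ times the probability that the three pairwise sums do not all share a sign. The latter happens exactly when the two elements of largest absolute value have opposite signs. Let $\varphi(z)\doteq\mathbb P(\mathbf A>z)-\mathbb P(\mathbf A<-z)$. The expected product of those two signs is $3\,\mathbb E\varphi(|\mathbf C|)^2$, so

$$\mathbb P(\text{middle rank})=\tfrac13-\mathbb E\,\varphi(|\mathbf C|)^2 .$$

Uniformity forces $\varphi(|\mathbf C|)=0$ almost surely. Let $V$ be the distribution function of $|\mathbf A|$ evaluated at $|\mathbf A|$, which is uniform on $[0,1]$. Then $\mathbb E[\operatorname{sign}\mathbf A;V>v]=0$ for almost every $v$, and hence for every $v$ by continuity.

For $x\ge0$, the event $\{|A|>x\}$ agrees almost surely with $\{V>\mathbb P(|A|\le x)\}$. So $A$ is symmetric. Its characteristic function $e^{\phi-1}$ is therefore real, where $\phi$ is that of $Y_1$. Since $|\operatorname{Im}\phi|\le1<\pi$, the function $\phi$ is real. ∎

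## B Proof of Lemma 2.2

The expression defining $J$ has $\theta$-derivative $\lambda(1-\mathbb E_{\nu'}\tanh\lambda Y)\ge0$, and the set of allowed $\nu$ grows with $\theta$. This proves monotonicity.

The Gibbs variational formula gives

$$\log\mathbb E_Qe^{\rho\ell(\lambda Y)}=\max_\nu\{\rho\,\mathbb E_\nu\ell(\lambda Y)-D(\nu\|Q)\}.$$

The maximizer has a bounded density with respect to $Q$, so it is integrable. Hence the condition in (3) says that $\rho I(\nu,\theta)\le D(\nu\|Q)$ for all integrable $\nu$. This proves (3).

The bound $\kappa_1\le\kappa_2$ is immediate, and $\nu'=\nu$ gives $\kappa_2\le2\kappa_1$.

If the lower tail is heavy, then $y^{-1}\log Q(Y>y)\to0$ along a sequence $y\to\infty$. Fix an allowed $\nu$ and $A>\mathbb E_Q|Y|$, and put

$$\nu_y\doteq(1-A/y)\,\nu+(A/y)\,Q(\,\cdot\mid Y>y).$$

By convexity, $D(\nu_y\|Q)\le D(\nu\|Q)+o(1)$. Also $I(\nu_y,\theta)\ge(1-A/y)I(\nu,\theta)$. Finally $\mathbb E_{\nu_y}Y\ge A$, so $J(\nu_y,Q;\theta)=\infty$. The pairs $(\nu_y,Q)$ show that $\kappa_2\le\kappa_1$. ∎

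## C Proof of Theorem 2.3

The proof uses Lemmas H.1 and H.2. For a vector $y$ and a number $x$, let

$$L(y,x)\doteq\sup_{\lambda\ge0}\Big\{\lambda x-\sum_j\log\cosh(\lambda y_j)\Big\}.$$

For a block $B$, write $Y_B$ for its entries and $\bar Y_B$ for their mean. For disjoint blocks put

$$L_B\doteq L(Y_B,|B|\bar Y_B)=\sup_{\lambda\ge0}\sum_{j\in B}\ell(\lambda Y_j),\qquad G_{B,B'}\doteq\min\{L_B,\ L(Y_{B'},|B'|\bar Y_B)\}.$$

We repeatedly use one counting bound for $\chi=2$. Suppose blocks are bad independently, each with probability at most $\eta_s\to0$. Since $k\ge\log s$,

$$\mathbb P(\text{at least }\varepsilon k\text{ bad blocks})\le(2\eta_s^\varepsilon)^k=O(s^{-r})\quad\text{for every }r.\tag{6}$$

This survives a union over the at most $\sqrt s$ admissible values of $k$.

**Part (a).** Write $I=I(Q,\theta)$. First, $L_{\{1,\dots,s\}}/s\to I$ almost surely. If $Y\ge0$ almost surely, the numerator is $\log2$ times the number of positive entries, and $I=\mathbb P(Y>0)\log2$. Otherwise $\mathbb E\ell(\lambda Y)\to-\infty$ as $\lambda\to\infty$. The concave functions $s^{-1}\sum_j\ell(\lambda Y_j)$ then converge locally uniformly by the strong law, and their maximizers stay bounded. Lemma H.1 now settles $\chi=1$.

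Let $\chi=2$ and let $\varepsilon$ be small. Choose $x\in(0,\mathbb EY)$ and $\lambda$ with $\lambda x-\mathbb E\log\cosh(\lambda Y)>I-\varepsilon$. Call a block *good* if

$$\bar Y_B\ge x,\qquad L(Y_B,|B|x)\ge b(I-\varepsilon),\qquad L_B\le b(I+\varepsilon).$$

A block is good with probability tending to one. By (6), we may assume that at most $\varepsilon k$ blocks are bad.

Then $S(Y)\ge x$. A resample can reach $x$ only if at least $h-\varepsilon k$ good blocks do. On the other hand, it reaches $S(Y)$ if each of the $h$ top blocks reaches its own original mean. Lemma H.1 gives

$$\big(c_\varepsilon e^{-(1+\varepsilon)b(I+\varepsilon)}\big)^h\,2^{-(b+1)\varepsilon k}\le q\le2^ke^{-(h-\varepsilon k)b(I-\varepsilon)}.\tag{7}$$

Since $k=o(s)$, $hb\sim s/2$ and $\varepsilon$ is arbitrary, (a) follows.

**Part (b).** Let $\chi=1$. By Lemma H.2(a), outside an event of probability $O(s^{-r})$ we have $L_{\{1,\dots,s\}}\le\frac14\log s$ and some $Y_j<0$. Lemma H.1 then gives $q^\circ\ge cs^{-1/2}$.

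Let $\chi=2$. By (6), outside an event of probability $O(s^{-r})$ we have $S(Y)<0$ for all admissible $k$. Since $S(y)+S(-y)\ge0$ for every $y$, this implies $q^\circ\ge1/2$.

In both cases $\sum_{t>s}(1-q^\circ)^{m_t-1}=O(s^{-r})$, and (2) gives the first claim. For fixed $s$, (2) also gives $\sum_t\mathbb P(U(s,t)<\theta)\le2^s\sum_t1/m_t<\infty$. The second claim follows from the Borel–Cantelli lemma.

**Part (c).** For $\chi=1$, combine Lemmas H.1 and H.2(b). Let $\chi=2$. We may take $s$ large, since $q\ge2^{-s}$. We may also restrict to the event $S(Y)\ge0$, since otherwise $q\ge1/2$.

Let $H$ consist of the $h$ blocks with the largest means. If $k$ is odd, set aside the block $B_0\in H$ with the smallest $L_B$. Match the remaining $k'\doteq\lfloor k/2\rfloor$ blocks of $H$ with the $k'$ blocks outside $H$, in order of their labels. There are at most $k2^k$ possible configurations.

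Consider a pair $(B,B')$ with $B\in H$. By Lemma H.1, one of its two resampled means reaches $\bar Y_B\ge S(Y)$ with probability at least $c_\varepsilon e^{-(1+\varepsilon)G_{B,B'}}$. The block $B_0$ reaches its own mean with probability at least $c_\varepsilon e^{-(1+\varepsilon)L_{B_0}}$, and $L_{B_0}$ is at most the average of $L_B$ over the pairs. If all these independent events occur, then $S(\alpha Y)\ge S(Y)$.

For a fixed configuration, the pairs contain independent rewards. Summing over configurations,

$$\mathbb E[q^{-\rho};S(Y)\ge0]\le k2^kc_\varepsilon^{-\rho h}\Big(\max_{B\ne B'}\mathbb E\big[e^{\rho(1+\varepsilon)(G_{B,B'}+L_B/k')};\ \bar Y_B\ge0\big]\Big)^{k'}.$$

Choose $\varepsilon$ with $\rho(1+\varepsilon)<\kappa_2$. We have $k'\to\infty$ and $\mathbb P(\bar Y_B\ge0)\to0$. By Hölder's inequality and Lemma H.2, the maximum tends to zero uniformly over admissible $k$. The right side is therefore at most 1 for large $s$. ∎

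## D Proof of Theorem 3.1

We first record when an arm is abandoned. Note that $nm_n=n^{\beta+o(1)}$.

**Lemma D.1.** *Let $j\ne i$, $\theta<\mu_j$ and $s=s(n)\to\infty$. Suppose that the first $s$ rewards of arm $i$, whose law may depend on $n$, satisfy $nm_n\max_kq_{s,k}(\theta)\to0$ in probability, with the maximum over admissible $k$. Then $\mathbb P(T_i(n)\le s)\to1$.*

*Proof.* Apply Theorem 2.3(b) at a point of $(\theta,\mu_j)$. With probability tending to one, the index of arm $j$ exceeds $\theta$ in every round $t>s$. By (2), with probability tending to one, $U_i(s,t)\le\theta$ for all $s<t\le n$. On both events, arm $i$ is not pulled an $(s+1)$-th time by round $n$. ∎

**Upper bound.** Take $\theta\in(\mu_i,\mu_1)$ and $s=\lceil(1+\varepsilon)\chi\beta\log n/I(\nu_i,\theta)\rceil$. By Theorem 2.3(a), Lemma D.1 applies with $j=1$. As a supremum of continuous nondecreasing functions, $I(\nu_i,\cdot)$ is left-continuous. Let $\theta\uparrow\mu_1$ and $\varepsilon\downarrow0$.

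**Lower bound.** Take $\theta>\mu_1$, $\varepsilon\in(0,1)$ and $s_0=(1-\varepsilon)\chi\beta\log n/I(\nu_i,\theta)$. By Theorem 2.3(a), almost surely for large $n$, arm $i$ has $q_{s,k}(\theta)\ge n^{-\beta(1-\varepsilon/2)}$ for all $s\le s_0$ and admissible $k$.

Condition on all reward sequences. In each round $t\in(n/2,n]$ with $T_i(t-1)\le s_0$, (2) shows that the index of arm $i$ reaches $\theta$ with conditional probability at least $n^{-1+\varepsilon/2}$. So, with probability tending to one, either $T_i(n)>s_0$, or the pulled arm has index at least $\theta$ in $n^{\varepsilon/4}$ or more rounds.

Now apply Theorem 2.3(a) and (2) at a point of $(\mu_1,\theta)$. With probability tending to one, no arm with more than $C\log n$ rewards has index at least $\theta$ in any round $t\le n$. This leaves only $O(\log n)$ rounds of the kind just described. Hence $\mathbb P(T_i(n)>s_0)\to1$.

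It remains to let $\theta\downarrow\mu_1$. If $\nu_i$ has mass above $\mu_1$, the maximizing $\lambda$ stays bounded, so $I(\nu_i,\cdot)$ is continuous at $\mu_1$. Otherwise A2 gives $I(\nu_i,\mu_1)=\log2$, which is the largest possible value. ∎

## E Proof of Theorem 3.2

### E.1 The Lower Bound

We have $R_n\ge\Delta_2(n-s)\,\mathbb P(T_1(n)\le s)$. We alter the law of the first $s=O(\log n)$ rewards of arm 1 so that $T_1(n)\le s$ becomes likely, and then apply Lemma H.3. Only laws of finite divergence from $\nu_1$ need be considered.

Let $\chi=1$. Take $\nu$ with mean below some $\theta<\mu_2$. Draw the first $s=\lceil(1+\varepsilon)\beta\log n/I(\nu,\theta)\rceil$ rewards from $\nu$. Theorem 2.3(a) and Lemma D.1, with $j=2$, show that $T_1(n)\le s$ with probability tending to one. The divergence is $sD(\nu\|\nu_1)$. Let $\varepsilon\downarrow0$ and $\theta\uparrow\mu_2$, and optimize over $\nu$.

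Let $\chi=2$. Take $\nu,\nu'$ and $0<\gamma<\min\{I(\nu,\mu_2),J(\nu,\nu';\mu_2)\}$. There are $\theta<\mu_2$, $x\in(0,\mathbb E_\nu Y)$ and $\lambda,\lambda'>0$ such that

$$\lambda x-\mathbb E_\nu\log\cosh(\lambda Y)>\gamma,\qquad\lambda'x-\mathbb E_{\nu'}\log\cosh(\lambda'Y)>\gamma .$$

Let $k$ be the least positive integer with $(\frac12-\varepsilon)\gamma k^2\ge(\beta+\varepsilon)\log n$. Put $s=k^2$ and $s'=k\lceil\sqrt k\rceil$.

Draw the first $s'$ rewards from $\nu$. Among the other rewards up to $s$, draw those in the first $\lceil(\frac12+\varepsilon)k\rceil$ residue classes modulo $k$ from $\nu$, and the rest from $\nu'$. The divergence is at most

$$s\big((\tfrac12+\varepsilon)D(\nu\|\nu_1)+\tfrac12D(\nu'\|\nu_1)+o(1)\big).\tag{8}$$

The policy uses this partition at sample size $s$ only from round $n'\doteq\lceil e^{k/17}\rceil$ on. The first $s'$ rewards serve to delay the arm until then. By Theorem 2.3(a), all their admissible p-values are at most $e^{-cs'}$ with probability tending to one. Since $s'/k\to\infty$, Lemma D.1 with horizon $n'$ gives $\mathbb P(T_1(n')\le s')\to1$.

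Call a block of the size-$s$ sample *good* if $L(Y_B,kx)\ge k\gamma$ and, for the blocks drawn entirely from $\nu$, also $\bar Y_B\ge x$. The first $\lceil\sqrt k\rceil$ entries of a block do not affect the law of large numbers. By Markov's inequality, at most $\varepsilon k$ blocks are bad, with probability tending to one. Then $S(Y)\ge x$, and as in (7),

$$q_{s,k}(\theta)\le2^ke^{-(1/2-\varepsilon)\gamma k^2}\le n^{-\beta-\varepsilon+o(1)}.$$

The proof of Lemma D.1, restricted to rounds $n'<t\le n$, now gives $\mathbb P(T_1(n)\le s)\to1$ under the altered law. By (8) and Lemma H.3, after letting $\varepsilon\downarrow0$,

$$\liminf_{n\to\infty}\frac{\log R_n}{\log n}\ge1-\beta\,\frac{D(\nu\|\nu_1)+D(\nu'\|\nu_1)}\gamma .$$

Optimizing over $\gamma,\nu,\nu'$ proves the lower bound in (4).

### E.2 The Upper Bounds

Fix $\theta\in(\mu_2,\mu_1)$ that is not an atom of $\nu_1$. Let $N$ count all rounds $t>K$, over an infinite horizon, in which a suboptimal arm is pulled with index below $\theta$.

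Lemma E.1 below gives $\mathbb E(N\wedge n)\le Cn^{1-\gamma}$. Together with Lemma E.2 this proves (4), on letting $\theta\downarrow\mu_2$.

If $\beta\kappa^+>1$, we can choose $\theta$ so that $\gamma=1$ is allowed. Lemma E.2 then gives $\mathbb E(T_i(n)/\log n-C)_+\to0$. So $R_n=O(\log n)$, and the convergence in Theorem 3.1 also holds in mean. This proves (5). ∎

**Lemma E.1.** *If $0<\gamma\le1$ and $\gamma<\beta\kappa_\chi(\nu_1,\theta)$, then $\mathbb EN^\gamma<\infty$.*

*Proof.* We count trials as in the analysis of Thompson sampling (Agrawal and Goyal, 2013). Let $N_s$ be the part of $N$ from rounds with $T_1(t-1)=s$. In each such round the index of arm 1 is below $\theta$. So $\mathbb P(N_s>0)=O(s^{-r})$ for every $r$, by Theorem 2.3(b).

Call a round $t>K$ a *trial* if $T_1(t-1)=s$ and all suboptimal indices are below $\theta$. Every round counted by $N_s$ is a trial. If the index of arm 1 reaches $\theta$ in a trial, then arm 1 is pulled and the trials end.

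Let $\underline q$ be the minimum of arm 1's $q_{s,k}(\theta)$ over admissible $k$. The $j$-th trial occurs at a round with $m_t\ge j^{\beta-1}$. By (2), every trial with $j\ge\underline q^{-1/\beta}$ ends the trials with conditional probability at least $\underline q^{1/\beta}/8$. Hence, for each $u>0$,

$$\mathbb E[N_s^u\mid\text{rewards}]\le C_u\,\underline q^{-u/\beta}.$$

Choose $u\in(\gamma,\beta\kappa_\chi(\nu_1,\theta))$. Theorem 2.3(c) gives $\mathbb EN_s^u\le C\sqrt s$. By Hölder's inequality, $\mathbb EN_s^\gamma=O(s^{-2})$. Finally, $N^\gamma\le\sum_sN_s^\gamma$. ∎

**Lemma E.2.** *For $i\ge2$ and some $C$, we have $\mathbb E(T_i(n)-C\log n)_+\le C\,\mathbb E(N\wedge n)+o(\log n)$.*

*Proof.* Fix $\theta_0\in(\mu_2,\theta)$. For $\chi=2$, Theorem 2.3(a) at $\theta_0$ and (2) give

$$\sum_{s\ge C\log n}\mathbb P\big(U_i(s,t)\ge\theta\text{ for some }s<t\le n\big)\le\sum_{s\ge C\log n}\big(O(s^{-2})+nm_ne^{-cs}\big)=O(1).$$

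Each sample size accounts for at most one pull, and pulls with index below $\theta$ are counted by $N$. This proves the claim.

For $\chi=1$, choose $\lambda>0$ with $d\doteq\mathbb E_{\nu_i}\ell(\lambda(\theta_0-X))>0$. Let $Z_s\doteq\sum_{j\le s}\ell(\lambda(\theta_0-X_j))$, summed over the rewards of arm $i$. Lemma H.1 gives $q_{s,1}(\theta_0)\le e^{-Z_s}$.

Put $z\doteq\log(nm_n)$. Let $V$ count the pulls of arm $i$ up to round $n$ that are made while its current $Z_s$ exceeds $z$. By (2), $\mathbb EV\le\mathbb E(N\wedge n)+1$. The increments of $Z$ are at most $\log2$, so $Z_{T_i(n)}\le z+(V+1)\log2$. With $s_0\doteq\lceil z/d\rceil$, Wald's identity gives

$$d\,\mathbb E(T_i(n)-s_0)_+=\mathbb E[Z_{T_i(n)}-Z_{s_0};\,T_i(n)>s_0]\le\mathbb E(z-Z_{s_0})_++(\mathbb EV+1)\log2 .$$

The first term on the right is $o(\log n)$ by the law of large numbers in $L^1$. ∎

## F Proof of Theorem 3.3

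Take $\nu$ with mean below $\theta$, and put $s=\lfloor(\gamma+\varepsilon)\log n/I(\nu,\theta)\rfloor$. The event $\{T_1(n)\le s\}$ depends only on the first $s$ rewards of arm 1 and on the randomization of the policy. Its probability tends to one under $(\nu,\delta_\theta)$.

By Lemma H.3, its probability under $(Q,\delta_\theta)$ is at least $e^{-sD(\nu\|Q)}n^{-o(1)}$. On this event the suboptimal arm is pulled at least $n-s$ times. Let $\varepsilon\downarrow0$ and optimize over $\nu$. ∎

## G Proof of Corollary 4.1

Let $f(v)\doteq\sqrt{2/(1+e^v)}$, so that $\sqrt{1+\tanh\lambda(\mu_1-X)}=f(2\lambda(X-\mu_1))$. Every law in the corollary satisfies

$$\mathbb Ef(c(X-\mu_1))\le1\quad\text{for all }c>0,\qquad\mathbb P(X<\mu_1)\le1-1/e .$$

For symmetric laws this follows from Jensen's inequality and symmetry. For log-concave laws, the first bound is Lemma G.1. The second is Grünbaum's inequality: the function $H(x)=-\log\mathbb P(X>x)$ is convex, so $H(\mu_1)\le\mathbb EH(X)=1$. Both bounds pass to mixtures.

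Fix $\theta\in(\mu_2,\mu_1)$. Since $\mathbb EY<0$, there is $\lambda_0>0$ such that $\mathbb E(1+\tanh\lambda Y)^\rho\le1$ for $\lambda\le\lambda_0$ and $\rho\le1$.

On $[\lambda_0,\infty]\times[\frac12,1]$ this expectation is continuous in $(\lambda,\rho)$. At $\rho=\frac12$ it is strictly below 1. For finite $\lambda$ this holds because $\theta<\mu_1$, and for $\lambda=\infty$ because $\sqrt2(1-1/e)<1$. Compactness and (3) give $\kappa_1(\nu_1,\theta)>1/2$. By Lemma 2.2, $\kappa^+>1/2$, and Theorem 3.2 applies. ∎

**Lemma G.1.** *If $W$ has mean zero and a log-concave density, then $\mathbb Ef(W)\le1$.*

*Proof.* Put $p(v)\doteq-4f'(v)=e^{v/4}\cosh(v/2)^{-3/2}$. This function is strictly log-concave and vanishes at $\pm\infty$.

*Reduction to exponential laws.* By adding a small Gaussian, we may assume that $W$ has a smooth positive density. Then $H(v)\doteq-\log\mathbb P(W>v)$ is positive, convex and strictly increasing.

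For $0<\tau\le\max p$, write $\{p\ge\tau\}=[v_1,v_2]$. Let $\tilde H$ be the line that agrees with $H$ at $v_1$ and $v_2$, or the tangent if they coincide. Let $\tilde W$ be the shifted exponential variable with survival function $\min\{1,e^{-\tilde H}\}$.

The difference $\delta(v)\doteq\mathbb P(W>v)-\mathbb P(\tilde W>v)$ is nonnegative on $[v_1,v_2]$ and nonpositive elsewhere. Hence

$$4\big(\mathbb Ef(W)-\mathbb Ef(\tilde W)\big)=-\int p\,\delta\le-\tau\int\delta=\tau\,\mathbb E\tilde W .$$

For the tangent, $\mathbb E\tilde W\ge0$. As $\tau\to0$ we have $\tilde H(0)\ge|v_1|H(v_2)/(|v_1|+v_2)\to\infty$, because $H$ grows at least linearly. So eventually $\mathbb E\tilde W=\tilde H^{-1}(1)<0$. By continuity, some $\tau$ gives $\mathbb E\tilde W=0$. It thus suffices to treat $W=c(E-1)$ with $E$ standard exponential and $c>0$.

*The exponential case.* Integration by parts gives $\mathbb Ef(W)-1=\frac c{4e}(A(c)-B(c))$, where

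$$A(c)\doteq\int_0^1p(-cz)(e-e^z)\,dz,\qquad B(c)\doteq\int_0^\infty p(cz)e^{-z}\,dz .$$

We show $A/B\le1$. We have $B(c)=\hat p(1/c)/c$, where

$$\hat p(t)\doteq\int_0^\infty p(v)e^{-tv}dv=2\sqrt2\int_0^1u^{t-1/2}(1+u)^{-3/2}du .$$

A variable $V\ge0$ with a log-concave density satisfies $\mathbb EV^2\le2(\mathbb EV)^2$ (Karlin et al., 1961). Applied to the density proportional to $p(v)e^{-tv}$ on $[0,\infty)$, this shows that $1/\hat p$ is convex. Its slope is at most 1, because $t\hat p(t)\to1$ as $t\to\infty$.

Direct integration gives $\hat p(0)=4$, $\hat p(\frac12)=4\sqrt2-4$ and $\hat p(1)=4\sqrt2\log(1+\sqrt2)-4$. The slope bound and the two chords therefore yield

$$\frac1{B(c)}\le\begin{cases}1+0.015c,&c\le1,\\0.822+0.193c,&1\le c\le2,\\(c+2\sqrt2)/4,&c\ge2.\end{cases}\tag{9}$$

Since $\log\cosh x\ge x^2/3$ on $[0,1]$, we have $p(-v)\le e^{-v/4-v^2/8}\le1-v/4$ on $[0,2]$. The probability density $e-e^z$ on $[0,1]$ has mean $e/2-1$. So $A(c)\le1-0.089c$ for $c\le2$. With (9), this gives $A/B\le1$ on that range.

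Now let $c\ge2$. The ratio $(e-e^z)/(1-z)$ increases in $z$, while $p(-cz)$ decreases. Therefore

$$A(c)\le\int_0^12(1-z)p(-cz)\,dz=\frac{8F(c)}{c^2},$$

where

$$F(c)\doteq\int_0^c(f(-v)-1)\,dv=2\sqrt2\,(\operatorname{arsinh}e^{c/2}-\operatorname{arsinh}1)-c .$$

By (9), it remains to show

$$F(c)\le\frac{c^2}{2(c+2\sqrt2)}.\tag{10}$$

The function $F$ is convex, with $F(2)<0.388$ and $F(4)<1.138$. So $F(c)\le0.375c-0.362$ on $[2,4]$. The quadratic $c^2-2(c+2\sqrt2)(0.375c-0.362)$ has positive leading coefficient and negative discriminant, which proves (10) there. For $c\ge4$, the right side of (10) has derivative at least $\sqrt2-1$, while $F'\le\sqrt2-1$. ∎

## H Auxiliary Results

We use the notation of Section C.

**Lemma H.1.** *Let $\alpha_j$ be independent uniform signs, and put $L=L(y,x)$. For each $\varepsilon>0$ there is $c_\varepsilon\in(0,1)$, depending only on $\varepsilon$, such that*

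$$c_\varepsilon e^{-(1+\varepsilon)L}\le\mathbb P\Big(\sum_j\alpha_jy_j\ge x\Big)\le e^{-L}.$$

*If $x<\sum_j|y_j|$, the lower bound also holds for the event with strict inequality.*

*Proof.* The upper bound is Chernoff's. If $x\ge\sum_j|y_j|$, the probability equals $e^{-L}$.

Otherwise, put $\psi(\lambda)\doteq\sum_j\log\cosh(\lambda y_j)$ and $d\doteq4+2\sqrt L$. By continuity there is $\lambda>0$ with $\lambda(\psi'(\lambda)-x)=d$. Tilt the signs by the density $e^{Z-\psi(\lambda)}$, where $Z\doteq\lambda\sum_j\alpha_jy_j$. Under the tilted law, $Z$ has mean $\lambda x+d$. Since $\psi''$ is nonincreasing on $[0,\infty)$, its variance satisfies

$$\lambda^2\psi''(\lambda)\le2\int_0^\lambda u\,\psi''(u)\,du=2(\lambda\psi'(\lambda)-\psi(\lambda))\le2(L+d)\le d^2/2 .$$

By Chebyshev's inequality, the event $\lambda x<Z<\lambda x+2d$ has tilted probability at least $1/2$. Its original probability is therefore at least $\frac12e^{-L-2d}=\frac12e^{-L-4\sqrt L-8}$. ∎

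**Lemma H.2.** *Let $\theta<\mu$, and let $B,B'$ be disjoint with sizes in $\{b,b+1\}$.*

*(a) For every $r>0$ there are $C,c$ such that $\mathbb P(L_B\ge u)\le C(e^{-ru}+e^{-cb})$ for all $u\ge0$ and $b\ge1$. In particular, $\sup_b\mathbb Ee^{\rho L_B}<\infty$ for some $\rho>0$.*

*(b) If $\theta$ is not an atom of $Q$, then $\sup_b\mathbb Ee^{\rho L_B}<\infty$ for $\rho<\kappa_1(Q,\theta)$, and $\sup_b\mathbb Ee^{\rho G_{B,B'}}<\infty$ for $\rho<\kappa_2(Q,\theta)$.*

*Proof of (a).* We may take $|B|=b$ and $r\ge1$. The function $g(\lambda)\doteq\sum_{j\in B}\ell(\lambda Y_j)$ is concave, with $g(0)=0$. Since $e^{2r\ell}$ is Lipschitz and $\mathbb EY<0$, dominated convergence gives $\mathbb Ee^{2r\ell(\lambda Y)}\le e^{-c\lambda}$ on some interval $[0,\lambda_0]$. We cover $\lambda\ge0$ by three ranges.

- We have $\mathbb P(g(\lambda_0)\ge0)\le e^{-c\lambda_0b}$. Outside this event, $g<0$ on $[\lambda_0,\infty)$.
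- If $g\ge u$ somewhere in $[1/b,\lambda_0]$, concavity gives $g(2^j/b)\ge u/2$ for some $j\ge0$ with $2^j/b\le\lambda_0$. This has probability at most $e^{-ru}\sum_je^{-c2^j}$.
- On $[0,1/b]$ we have $g\le\sum_j\ell(Y_j^+/b)$. The exponential moment of order $r$ of this sum is at most $(1+C\,\mathbb EY^+/b)^b$, which is bounded.

This proves the tail bound. The last assertion follows because $L_B\le(b+1)\log2$.

*Proof of (b).* We treat $G=G_{B,B'}$. For $L_B$, omit $B'$ and $g_2$ throughout.

Fix $0<\rho<\rho'<\kappa_2$. Part (a) with $r=\rho+1$ bounds the contribution of $\{G\le cb/r\}$ to $\mathbb Ee^{\rho G}$. The remaining values of $G/b$ are covered by finitely many intervals whose endpoints have ratio below $\rho'/\rho$. So it suffices to show, for each fixed $\gamma\in(0,\log2]$, that

$$\mathbb P(G\ge\gamma b)\le e^{-\rho'\gamma b}\qquad\text{for large }b.\tag{11}$$

Put

$$g_1(\lambda)\doteq\lambda\bar Y_B-\frac1{|B|}\sum_{j\in B}\log\cosh(\lambda Y_j),\qquad g_2(\lambda)\doteq\lambda\bar Y_B-\frac1{|B'|}\sum_{j\in B'}\log\cosh(\lambda Y_j).$$

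Fix $\varepsilon\in(0,\gamma/4)$. For large $b$, both suprema exceed $\gamma-\varepsilon$ on the event in (11).

We first confine $\lambda$ to a grid. The bounded variable $\log2-\ell(\Lambda|Y|)$ tends to zero almost surely as $\Lambda\to\infty$, because $\theta$ is not an atom. Fix $\Lambda$ large. By Chernoff's and Markov's inequalities, the following hold outside an event of probability $O(e^{-2\rho'\gamma b})$:

- the averages of $\ell(\Lambda|Y_j|)$ over $B$ and over $B'$ exceed $\log2-\varepsilon$;
- $\bar Y_B\le\varepsilon e^{b^2}$.

With averages taken over the relevant block,

$$g_i(\lambda)=\lambda\big(\bar Y_B-\operatorname{avg}|Y_j|\big)+\operatorname{avg}\ell(\lambda|Y_j|).$$

If the coefficient of $\lambda$ is nonnegative, then $g_i(\Lambda)\ge\log2-\varepsilon$. Otherwise $g_i(\Lambda)\ge g_i(\lambda)-\varepsilon$ for all $\lambda\ge\Lambda$. Also $g_i\le\varepsilon$ on $[0,e^{-b^2}]$. So each $g_i$ reaches $\gamma-2\varepsilon$ in $[e^{-b^2},\Lambda]$. By concavity, it reaches $\gamma-3\varepsilon$ on the geometric grid of ratio $1+\varepsilon$ starting at $e^{-b^2}$. This grid has $O(b^2)$ points up to $\Lambda$.

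Fix two grid points, and suppose that $A\doteq\{g_1(\lambda_1)\wedge g_2(\lambda_2)\ge\gamma-3\varepsilon\}$ has positive probability. Following Csiszár (1984), let $\nu$ and $\nu'$ be the conditional laws, given $A$, of one reward from $B$ and one from $B'$. These do not depend on the reward chosen within the block. They have bounded densities with respect to $Q$, so they are integrable.

Taking conditional expectations of $g_1(\lambda_1)$ and $g_2(\lambda_2)$ shows that $I(\nu,\theta)$ and $J(\nu,\nu';\theta)$ are at least $\gamma-3\varepsilon$. The divergence from a product law is at least the sum of the marginal divergences. Hence

$$\log\frac1{\mathbb P(A)}=D\big(\mathbb P(\cdot\mid A)\,\|\,\mathbb P\big)\ge b\big(D(\nu\|Q)+D(\nu'\|Q)\big)\ge b\,\kappa_2(\gamma-3\varepsilon).$$

A union bound over the $O(b^4)$ pairs of grid points, with $\varepsilon$ small, proves (11). ∎

**Lemma H.3.** *If $\tilde{\mathbb P}_n(A_n)\to1$ and $D(\tilde{\mathbb P}_n\|\mathbb P_n)\le D_n$, then $\mathbb P_n(A_n)\ge\exp(-(1+o(1))(D_n+\log2))$.*

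*Proof.* The data-processing inequality gives $D_n\ge\tilde{\mathbb P}_n(A_n)\log(1/\mathbb P_n(A_n))-\log2$. ∎
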